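\documentclass[12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\toD}{\stackrel{d}{\longrightarrow}}

\begin{document}

\begin{frontmatter}

\title{Least squares estimators for reflected Ornstein--Uhlenbeck processes:
a short proof without ergodic theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorems of Han and Zhang on the
consistency and asymptotic normality of the least squares drift estimators for a
reflected Ornstein--Uhlenbeck process, observed either continuously or on a grid.
It\^o's formula for the square of the process replaces the invariant density and
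the ergodic theorems. The monotonicity of the reflection term replaces all
pathwise estimates. For $n$ observations with step $h$, the argument gives
asymptotic normality under $nh^{3}\to0$, which is weaker than the original
condition $nh^{1+2\alpha}\to0$, $\alpha\in(0,1/2)$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $W$ be a standard Brownian motion on a probability space
$(\Omega,\mathcal{F},\mathbb{P})$, and let $\{\mathcal{F}_t\}_{t\ge0}$ be its
augmented filtration. Fix $\theta>0$, $\sigma>0$ and $x\ge0$. The reflected
Ornstein--Uhlenbeck (OU) process is the continuous adapted solution of
\begin{equation}\label{sde}
\left\{
\begin{aligned}
&\mathrm{d}X_t=-\theta X_t\dd t+\sigma\dd W_t+\mathrm{d}L_t,\\
&X_t\ge0,\qquad X_0=x.
\end{aligned}
\right.
\end{equation}
Here $L$ is continuous, adapted and nondecreasing, starts at $0$, and grows only
on the set $\{t:X_t=0\}$. In particular,
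\begin{equation}\label{flat}
\int_0^\infty X_t\dd L_t=0.
\end{equation}
This process approximates queues with impatient customers; see
\citet{Ward2003,Ward2005} for this application and for its basic properties.

Several estimators of $\theta$ are available. \citet{Bo2011} prove that the
maximum likelihood estimator is strongly consistent and asymptotically normal,
and \citet{Lee2012} treat a sequential version. Moment estimators from discrete
data are constructed in \citet{Hu2015} and \citet{Hu2021}. Our subject is the
pair of least squares estimators (LSEs) of \citet{HZa}. The first uses a
continuous record on $[0,T]$:
\begin{equation*}
\hat\theta_T=-\frac{\int_0^TX_t\dd X_t-\int_0^TX_t\dd L_t}{\int_0^TX_t^2\dd t}.
\end{equation*}
The second uses the values of $X$ and $L$ at the times $t_k=kh$, $0\le k\le n$:
\begin{equation*}
\tilde\theta_n=-\frac{\sum_{k=0}^{n-1}X_{t_k}
\big(X_{t_{k+1}}-X_{t_k}-(L_{t_{k+1}}-L_{t_k})\big)}
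{h\sum_{k=0}^{n-1}X_{t_k}^2}.
\end{equation*}
The step $h=h_n$ always satisfies $h\to0$ and $nh\to\infty$. Theorems 2--5 of
\citet{HZa} state that both estimators are consistent and asymptotically normal
with variance $2\theta$. For the normality of $\tilde\theta_n$ they assume that
$nh^{1+2\alpha}\to0$ for some $\alpha\in(0,1/2)$.

Their proof, like its nonlinear extension in \citet{HZb}, has three ingredients.
The first is the invariant density, together with ergodic theorems for the
process and for the sampled chain, all quoted from earlier work. The theorem for
the chain concerns a fixed step, so its use with $h\to0$ needs a further
argument. The second is a pathwise bound on the increments of $X$. It is drawn
from Gronwall's inequality, a formula for $L$ and the H\"older continuity of $W$,
with a random constant that has to be controlled as the horizon grows. The third
is a normal limit for $\int_0^TX_t\dd W_t$. This integral is treated there as
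Gaussian, but it is bounded below by Eq.~\eqref{ito}, so a central limit argument
is required.

In this paper, the first two ingredients are replaced by three moment bounds,
each proved in a few lines, and the normal limit is proved directly. We use no
Markov property, no invariant law, no estimate of $L$ and no moment of $X$ above
the second. We obtain all four theorems, with almost sure convergence of
$\hat\theta_T$ and with the weaker sampling condition $nh^3\to0$. This condition
is familiar for diffusions without reflection \citep{Florens1989}; we have not
seen it established for $\tilde\theta_n$.

The individual devices are classical. It\^o's formula for the square is standard
for the ordinary OU process \citep[Chapter~17]{Liptser2001}. For reflected
processes, test functions adapted to the boundary are used by \citet{Zhang2011},
\citet{Huang2014} and \citet{Mandjes2017}, although the last paper, for example,
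still takes the limit of the quadratic variation from the ergodic theorem.
Stopping when the quadratic variation reaches a given level comes from sequential
estimation \citep{Liptser2001,Lee2012}. It is also a standard route to the strong
law and the central limit theorem for stochastic integrals
\citep[see, e.g.,][]{Kutoyants2004}, and we write out both arguments. Our
contribution is to show that Eq.~\eqref{ito} and the sign of $\mathrm{d}L$ supply
everything that these arguments need, and also bound the discretization bias by
$O(h)$.

Section~\ref{sec2} contains the moment bounds. Section~\ref{sec3} proves the four
theorems, numbered as in \citet{HZa}, and treats two barriers in a remark.
Section~\ref{sec4} concludes.

\section{Preliminaries}\label{sec2}

We write $\toP$ and $\toD$ for convergence in probability and in distribution.
From stochastic calculus we need only It\^o's formula, It\^o's isometry and
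Doob's inequality \citep[Chapters~II and~IV]{Revuz1999}. The last two are used in
the following form. If $H$ is progressively measurable and
$A=\E\int_0^\infty H_t^2\dd t<\infty$, then $\int_0^tH_s\dd W_s$ is a martingale,
and
\begin{equation*}
\E\Big(\int_0^\infty H_t\dd W_t\Big)^2=A,\qquad
\E\sup_{t\ge0}\Big(\int_0^tH_s\dd W_s\Big)^2\le4A.
\end{equation*}

Set $v=\sigma^2/(2\theta)$, $K=\max(x^2,v)$, $C=\sigma^2+2\theta K$, and
\begin{equation*}
Q_t=\int_0^tX_s^2\dd s,\qquad M_t=\int_0^tX_s\dd W_s.
\end{equation*}
By Eq.~\eqref{flat}, the reflection term drops out of It\^o's formula for $X^2$,
which reads
\begin{equation}\label{ito}
X_t^2+2\theta Q_t=x^2+\sigma^2t+2\sigma M_t.
\end{equation}

\begin{lem}\label{lem1}
For $0\le s\le t$,
\begin{enumerate}[a.]
\item $\E X_t^2\le K$, and hence $\E M_t^2\le Kt$;
\item $\E|Q_t-vt|\le(K+\sigma\sqrt{Kt})/\theta$;
\item $\E(X_t-X_s)^2\le C(t-s)$.
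\end{enumerate}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem1}}.
a. Stop Eq.~\eqref{ito} when $X$ first reaches a level $r>x$, take expectations
and let $r\to\infty$. Monotone convergence gives
$2\theta\,\E Q_t\le x^2+\sigma^2t$, so $M$ is a square integrable martingale. By
Eq.~\eqref{ito} again, $m(t)=\E X_t^2$ is finite and satisfies
\begin{equation}\label{ode}
m(t)=x^2+\int_0^t\big(\sigma^2-2\theta m(u)\big)\dd u.
\end{equation}
Thus $m(t)=v+(x^2-v)e^{-2\theta t}\le K$.

b. Write Eq.~\eqref{ito} as $2\theta(Q_t-vt)=x^2-X_t^2+2\sigma M_t$ and apply
part a.

c. Since $X_s\ge0$ and $L$ is nondecreasing,
\begin{equation*}
X_s(X_t-X_s)\ge-\theta\int_s^tX_sX_u\dd u+\sigma X_s(W_t-W_s).
\end{equation*}
The last term has mean zero, and $\E[X_sX_u]\le K$ by part a. Also
$m(t)-m(s)\le\sigma^2(t-s)$ by Eq.~\eqref{ode}. Therefore
\begin{equation*}
\E(X_t-X_s)^2=m(t)-m(s)-2\,\E[X_s(X_t-X_s)]\le(\sigma^2+2\theta K)(t-s),
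\end{equation*}
as claimed. \hfill$\square$

\medskip
Part b gives $Q_T/T\to v>0$ in $L^1$. As $Q$ is nondecreasing, it follows that
$Q_T\to\infty$ almost surely. Hence, for every $a>0$, the stopping time
\begin{equation*}
\tau(a)=\inf\{t\ge0:Q_t\ge a\}
\end{equation*}
is almost surely finite, and $Q_{\tau(a)}=a$.

\section{Asymptotic behavior of the two estimators}\label{sec3}

We first express both errors through $M$ and $Q$. Substituting Eq.~\eqref{sde}
into the definition of $\hat\theta_T$ gives
\begin{equation}\label{errc}
\hat\theta_T-\theta=-\sigma M_T/Q_T.
\end{equation}
For $\tilde\theta_n$, put $T=nh$ and $Y_t=X_{t_k}$ for $t_k\le t<t_{k+1}$, and
define
\begin{equation*}
D_n=\int_0^T(X_t^2-Y_t^2)\dd t,\quad
S_n=\int_0^T(X_t-Y_t)^2\dd t,\quad
N_n=\int_0^T(X_t-Y_t)\dd W_t.
\end{equation*}
The same substitution and the identity $2Y(X-Y)=X^2-Y^2-(X-Y)^2$ give
\begin{equation}\label{errd}
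\begin{aligned}
\tilde\theta_n-\theta
&=\frac{\theta\int_0^TY_t(X_t-Y_t)\dd t-\sigma\int_0^TY_t\dd W_t}
{\int_0^TY_t^2\dd t}\\
&=\frac{-\sigma M_T+\sigma N_n+\frac{\theta}{2}(D_n-S_n)}{Q_T-D_n}.
\end{aligned}
\end{equation}
Either estimator may be given any value when its denominator vanishes. This does
not affect the limits, because $Q_T\to\infty$ almost surely and because of
Eq.~\eqref{den} below.

We begin with continuous observations.

\begin{thm}\label{thm1}
As $T\to\infty$, $\hat\theta_T\to\theta$ almost surely.
\end{thm}

\noindent\textbf{Proof of Theorem \ref{thm1}}.
For $j\ge0$, let $Z_j=4^{-j}\sup_{t\le\tau(2^{j+1})}M_t^2$. Doob's inequality
gives $\E Z_j\le8\cdot2^{-j}$. Hence, almost surely, $\sum_jZ_j<\infty$ and
$Z_j\to0$. If $2^j\le Q_T<2^{j+1}$, then $T<\tau(2^{j+1})$ and
$(M_T/Q_T)^2\le Z_j$. Since $Q_T\to\infty$, the right side of Eq.~\eqref{errc}
tends to $0$ almost surely. \hfill$\square$

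\medskip
For the limit law, we compare $M_T$ with a stopped value of $M$ that is exactly
Gaussian.

\begin{thm}\label{thm2}
As $T\to\infty$,
\begin{equation*}
\sqrt{T}(\hat\theta_T-\theta)\toD\mathcal{N}(0,2\theta).
\end{equation*}
\end{thm}

\noindent\textbf{Proof of Theorem \ref{thm2}}.
Let $\tau=\tau(vT)$ and $u\in\mathbb{R}$. By It\^o's formula,
$\exp(\mathrm{i}uM_{t\wedge\tau}+u^2Q_{t\wedge\tau}/2)$ is a local martingale. Its
modulus is at most $e^{u^2vT/2}$, so it has mean $1$. Letting $t\to\infty$ gives
$\E e^{\mathrm{i}uM_\tau}=e^{-u^2vT/2}$. Thus $M_\tau/\sqrt{T}$ has law
$\mathcal{N}(0,v)$ for every $T$. By the isometry and Lemma~\ref{lem1}b,
\begin{equation*}
\E\Big(\frac{M_T-M_\tau}{\sqrt T}\Big)^2
=\frac1T\,\E\int_{T\wedge\tau}^{T\vee\tau}X_t^2\dd t
=\frac{\E|Q_T-vT|}{T}\longrightarrow0.
\end{equation*}
Consequently,
\begin{equation}\label{clt}
M_T/\sqrt T\toD\mathcal{N}(0,v).
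\end{equation}
Since $Q_T/T\toP v$, Eq.~\eqref{errc} and Slutsky's theorem give a centered
normal limit with variance $\sigma^2/v=2\theta$. \hfill$\square$

\medskip
For discrete observations, it remains to bound $D_n$, $S_n$ and $N_n$.

\begin{thm}\label{thm3}
If $h\to0$ and $nh\to\infty$, then $\tilde\theta_n\toP\theta$. More precisely,
\begin{equation*}
\tilde\theta_n-\theta=O_P\big((nh)^{-1/2}+h\big).
\end{equation*}
\end{thm}

\noindent\textbf{Proof of Theorem \ref{thm3}}.
The isometry and Lemma~\ref{lem1}c give
\begin{equation}\label{SN}
\E N_n^2=\E S_n\le ChT.
\end{equation}
Let $g(t)=t_{k+1}-t$ for $t_k\le t<t_{k+1}$, so that $0\le g\le h$. The product
$(t_{k+1}-t)(X_t^2-X_{t_k}^2)$ vanishes at both ends of $[t_k,t_{k+1}]$.
Integrating by parts on each such interval and using Eq.~\eqref{ito}, we get
\begin{equation*}
D_n=\int_0^Tg(t)\dd(X_t^2)
=\int_0^Tg(t)(\sigma^2-2\theta X_t^2)\dd t+2\sigma\int_0^Tg(t)X_t\dd W_t.
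\end{equation*}
By Lemma~\ref{lem1}a, and since $T\to\infty$,
\begin{equation}\label{D}
\E|D_n|\le ChT+2\sigma h\sqrt{KT}=O(hT).
\end{equation}
Together with Lemma~\ref{lem1}b, this yields
\begin{equation}\label{den}
(Q_T-D_n)/T\toP v.
\end{equation}
By Lemma~\ref{lem1}a and Eqs.~\eqref{SN} and \eqref{D}, the numerator in
Eq.~\eqref{errd}, divided by $T$, has $L^1$ norm $O(T^{-1/2}+h)$. The theorem
follows. \hfill$\square$

\medskip
The same bounds give the limit law.

\begin{thm}\label{thm4}
If $h\to0$, $nh\to\infty$ and $nh^3\to0$, then
\begin{equation*}
\sqrt{nh}\,(\tilde\theta_n-\theta)\toD\mathcal{N}(0,2\theta).
\end{equation*}
The condition $nh^3\to0$ holds, in particular, if $nh^{1+2\alpha}\to0$ for some
$\alpha\in(0,1/2)$.
\end{thm}

\noindent\textbf{Proof of Theorem \ref{thm4}}.
By Eqs.~\eqref{SN} and \eqref{D},
\begin{equation*}
\frac1{\sqrt T}\,\E\Big|\sigma N_n+\frac\theta2(D_n-S_n)\Big|
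=O\big(\sqrt h+\sqrt{nh^3}\big)\longrightarrow0.
\end{equation*}
Hence Eqs.~\eqref{errd} and \eqref{den} give
\begin{equation*}
\sqrt T(\tilde\theta_n-\theta)=\frac{-\sigma M_T/\sqrt T+o_P(1)}{v+o_P(1)},
\end{equation*}
and we conclude by Eq.~\eqref{clt} and Slutsky's theorem. Finally,
$nh^3\le nh^{1+2\alpha}$ as soon as $h\le1$. \hfill$\square$

\begin{rmk}
\citet[Remark~6]{HZa} also mention, without a detailed proof, the process
reflected at both $0$ and $b>0$, with $x\in[0,b]$. In the equation and in both
estimators, $L$ is then replaced by $L-R$, where $R$ is continuous and
nondecreasing, starts at $0$ and grows only when $X=b$.
Theorems~\ref{thm1}--\ref{thm4} hold for this model with limiting variance
$\sigma^2/v_b$, where
\begin{equation*}
v_b=\frac{\int_0^by^2w(y)\dd y}{\int_0^bw(y)\dd y},\qquad
w(y)=e^{-\theta y^2/\sigma^2}.
\end{equation*}
Indeed, Eqs.~\eqref{errc} and \eqref{errd} are unchanged, and Lemma~\ref{lem1}a
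holds with $K=b^2$. Only three bounds need to be checked again.

For Lemma~\ref{lem1}b, take $f\in C^2[0,b]$ with
\begin{equation*}
f'(y)=\frac{2}{\sigma^2w(y)}\int_0^y(v_b-z^2)w(z)\dd z.
\end{equation*}
Then $f'(0)=f'(b)=0$ and $\frac{\sigma^2}{2}f''(y)-\theta yf'(y)=v_b-y^2$, so
\begin{equation*}
Q_T-v_bT=f(x)-f(X_T)+\sigma\int_0^Tf'(X_t)\dd W_t.
\end{equation*}
As $f$ and $f'$ are bounded, $\E|Q_T-v_bT|=O(\sqrt T)$.

For Lemma~\ref{lem1}c, apply It\^o's formula to $(X_t-X_s)^2$, $t\ge s$. The
boundary terms $-2X_s\dd L_t$ and $-2(b-X_s)\dd R_t$ are nonpositive, so
$\E(X_t-X_s)^2\le(\sigma^2+2\theta b^2)(t-s)$.

For Eq.~\eqref{D}, note that the left side of Eq.~\eqref{ito} gains the term
$2bR_t$, whence $2b\,\E R_T\le x^2+\sigma^2T$. The new term
$-2b\int_0^Tg(t)\dd R_t$ in $D_n$ therefore has $L^1$ norm $O(hT)$. The four
proofs now apply with $v_b$ in place of $v$.
\end{rmk}

\section{Conclusion}\label{sec4}

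The limit theory of both LSEs rests on two properties of the reflection:
$X\dd L=0$ and $\mathrm{d}L\ge0$. The first yields Eq.~\eqref{ito}, which
determines the growth of $Q_T$ and hence the variance $2\theta$. The second
controls the mean square increments. Together they show that sampling adds a bias
of order at most $h$, which is negligible in the normal limit when $nh^3\to0$.
The estimators themselves are unchanged, and we refer to \citet[Section~4]{HZa}
for their numerical performance.

\end{document}
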